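# An $O(k^{-3/2})$ primal-dual gap reduction method for constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed gap framework of Tran-Dinh and Cevher reduces the objective residual and the feasibility gap of a linearly constrained convex problem at the rate $O(1/k)$. We obtain the rate $O(k^{-3/2})$ for both quantities when an iteration consists of one proximal step on the objective, one projection onto the constraint set, and five matrix-vector products. The objective is an arbitrary closed convex function, available only through its proximal steps. For entropy steps on the simplex, the constant depends on the matrix only through its largest column norm, and on the dimension only through $\log n$. An analogous bound holds for semidefinite programs. Earlier results of this order for matrix games count only matrix-vector products. We also prove that the exponent $3/2$ is optimal for proximal steps, even when the matrix is known. All bounds concern oracle calls rather than arithmetic operations.

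**Keywords:** gap reduction; primal-dual methods; Bregman proximal oracle; Prékopa–Leindler inequality; lower complexity bounds.

## 1 Introduction

We study how many first-order oracle calls are needed to solve

$$f^\star:=\min_{x\in\mathbb R^n}\{f(x): Ax-b\in\mathcal K,\ x\in\mathcal X\}.\tag{1}$$

Here $f$ is proper, closed and convex, $\mathcal X\subseteq\mathbb R^n$ and $\mathcal K\subseteq\mathbb R^m$ are nonempty closed convex sets, and $A\in\mathbb R^{m\times n}$.

For $\mathcal K=\{0\}$, Tran-Dinh and Cevher [20, Theorem 1] construct iterates with $f(\bar x^k)-f^\star=O(1/k)$ and $\|A\bar x^k-b\|=O(1/k)$. This order is optimal in high-dimensional Euclidean problems when only the spectral norm of $A$ is controlled [19]. Many instances of (1) have more structure. For example, the variable may be a probability vector or a density matrix. We ask whether such structure permits a faster rate for every convex $f$ when *all* oracle calls are counted, and we show that it does.

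### 1.1 The role of the proximal oracle

A primal-dual method learns about $A$ through products, and about $f$ and $\mathcal X$ through proximal subproblems. Products can be saved by storing a low-rank model of $A$ and solving a sequence of model problems. Each model problem still contains $f$, however, so solving it takes many proximal steps. To reduce both counts, a method must profit from a single proximal step whose length is far beyond the usual stability limit.

### 1.2 Towards a faster rate: integrated gap reduction

A proximal step of any length yields an affine upper bound on the gap function. This bound consists of a Bregman term and a coupling term. We control the Bregman term as in mirror descent. We control the coupling term by a center-of-gravity argument along a growing list of directions.

One potential does both jobs. It integrates over the listed directions and minimizes over the remaining variables. The key step is to show that this potential satisfies a Pythagorean inequality for the Bregman distance (Lemma 2).

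### 1.3 Existing methods for (1) and their limitations

**Methods for general objectives.** Smoothing [17], mirror prox [15], the Chambolle–Pock method [6] and smoothed gap reduction [20,21] use $O(1/\varepsilon)$ proximal steps and products. For general $f$ on the simplex or the spectraplex, we know of no better published bound on proximal steps with logarithmic dependence on the dimension.

**Methods that count only products.** The closest work is by Karmarkar, O'Carroll and Sidford. They solve Euclidean composite games with $O((\|A\|_F/\varepsilon)^{2/3})$ products when the composite term is known explicitly [9, Theorem 1.5]. They solve bilinear games over simplices with $\tilde O(\varepsilon^{-2/3})$ products [10]. Lower bounds on products are due to Kornowski and Shamir [11], and to Wu and Fang [22] for randomized methods. Access to $f$ is not the resource counted in these works.

**Methods with a single oracle.** Faster rates over the $\ell_1$-ball have recently been found for quadratics [18] and for problems whose regularity is measured in the Euclidean norm [3,13]. These results do not cover an arbitrary extended-valued $f$ given by a proximal oracle.

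### 1.4 Our contributions

(a) We give a deterministic method that uses $k$ proximal steps, $k$ projections and $5k$ products. If $\mathcal X$ lies in the simplex and the columns of $A$ have norm at most $L$, then for any chosen $R>0$ it achieves
$$f(\bar x)-f^\star+R\operatorname{dist}(A\bar x-b,\mathcal K)=O\big(LR\log n/k^{3/2}\big).$$

(b) The same theorem covers semidefinite programs, quadratic prox-functions and decomposable problems. With quadratic prox-functions, its order is never worse than $O(1/k)$.

(c) We prove that $\Omega(\varepsilon^{-2/3})$ entropy proximal steps are necessary even if $A$ is known. We also show that the bound in (a) is optimal up to an absolute constant when $(k+2)^3\le n\le e^k$.

The method of [20] keeps two advantages. Its iterations need little arithmetic, whereas ours evaluate an integral in dimension less than $k$. Its guarantee also holds for the last iterate, whereas we return a convex combination of proximal points.

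Several ingredients are borrowed. Our cuts are Bregman versions of those in projective splitting [1,7], and the output is an accuracy certificate in the sense of [16]. Alternating between progress and learning directions of $A$ is the principle of [9,10]. The variance penalties follow second-order bounds in online learning [5], and centroid cuts go back to [12]. The potential is a functional version of the Wills functional [8], and the proof of Lemma 2 adapts the Prékopa–Leindler technique of [2].

### 1.5 Paper organization

Section 2 states the assumptions. Section 3 introduces the potential, and Section 4 gives the algorithm and the main theorem. Section 5 treats special instances, and Section 6 gives the lower bounds. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and two classical inequalities

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The probability simplex is $\Delta_n$, and $(a)_+:=\max\{a,0\}$. We use the following results.

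*Prékopa–Leindler inequality* (see [2]). Let $\alpha\in(0,1)$. Suppose that measurable functions $g,g_0,g_1\ge0$ on $\mathbb R^N$ satisfy $g(\alpha v+(1-\alpha)v')\ge g_1(v)^\alpha g_0(v')^{1-\alpha}$ for all $v,v'$. Then $\int g\ge(\int g_1)^\alpha(\int g_0)^{1-\alpha}$.

*Grünbaum's inequality* (see [14]). A closed half-space that contains the mean of a log-concave probability density has probability at least $1/e$.

### 2.2 Fundamental assumptions

Let $\mathcal Z\supseteq\mathcal X\cap\operatorname{dom}f$ be a known closed convex set. A *prox-function* is a continuous, strongly convex function $p:\mathcal Z\to[0,\infty)$ that is differentiable on $\operatorname{ri}\mathcal Z$. We also require its directional derivative from any relative boundary point towards $\operatorname{ri}\mathcal Z$ to be $-\infty$. Consequently, if a convex function is finite somewhere on $\operatorname{ri}\mathcal Z$, any minimizer of its sum with $p$ lies in $\operatorname{ri}\mathcal Z$. The Bregman distance is
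$$d(x,w):=p(x)-p(w)-\langle\nabla p(w),x-w\rangle .$$
A *proximal step* takes $\zeta\in\mathbb R^n$ and $\gamma>0$ and returns
$$\arg\min_{x\in\mathcal X}\{f(x)+\langle\zeta,x\rangle+\gamma p(x)\}.$$

**Assumption A.1.** *Problem (1) has a solution $x^\star$, and $\mathcal X\cap\operatorname{dom}f$ meets $\operatorname{ri}\mathcal Z$.*

The second assumption involves the number of iterations $k$ and a known constant $\Omega>0$. Section 5 verifies it for the standard prox-functions.

**Assumption A.2.** *The distance $d$ is jointly convex on $\mathcal Z\times\operatorname{ri}\mathcal Z$, and $p(x^\star)\le\Omega$. For each $\nu\in\mathbb R^m$ with $\|\nu\|\le1$ there is an affine function $q_\nu$, nonnegative on $\mathcal Z$ and computable from $A^T\nu$. These functions satisfy $q_{\alpha\nu}=\alpha^2q_\nu$ for $|\alpha|\le1$. For all $x\in\mathcal Z$ and $w\in\operatorname{ri}\mathcal Z$,*

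$$\langle\nu,A(x-w)\rangle\le d(x,w)+q_\nu(w),\tag{2}$$
$$\tfrac12q_\nu(w)\le d(x,w)+q_\nu(x),\tag{3}$$
$$\sum_{i=1}^kq_{\nu_i}(x)\le\Omega\quad\text{whenever}\quad\sum_{i=1}^k\nu_i\nu_i^T\preceq I.\tag{4}$$

### 2.3 The gap function

Put $f_{\mathcal X}:=f+\delta_{\mathcal X}$, where $\delta_{\mathcal X}$ is the indicator function of $\mathcal X$, and $h(y):=\langle b,y\rangle+\sup_{a\in\mathcal K}\langle a,y\rangle$. The Lagrange function is $\mathcal L(x,y):=f_{\mathcal X}(x)+\langle Ax,y\rangle-h(y)$. For $\bar z=(\bar x,\bar y)\in\operatorname{dom}f_{\mathcal X}\times\operatorname{dom}h$ and $u=(x,y)$, define
$$G(\bar z;u):=\mathcal L(\bar x,y)-\mathcal L(x,\bar y).$$
This function is convex in $\bar z$. Since $\mathcal L(x^\star,\bar y)\le f^\star$, we have
$$f(\bar x)-f^\star+R\operatorname{dist}(A\bar x-b,\mathcal K)\le\sup_{\|y\|\le R}G(\bar z;(x^\star,y)).\tag{5}$$
If $y^\star$ is a Lagrange multiplier, that is, $\inf_x\mathcal L(x,y^\star)=f^\star$, then also
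$$f(\bar x)-f^\star\ge-\|y^\star\|\operatorname{dist}(A\bar x-b,\mathcal K).\tag{6}$$

## 3 Smoothing the gap function by integration

### 3.1 Normalization

Fix $k\ge1$ and $R>0$, and set
$$\theta:=\frac{18\Omega}{k},\qquad\eta:=\frac{k^{3/2}}{216\,\Omega R}.$$
We multiply $f$ by $\eta$, divide $A,b,\mathcal K$ by $6\theta$, and divide $p$ and every $q_\nu$ by $\theta$. Each oracle call for the new data is one call for the old data.

After this change, (3) still holds, and $k/18$ replaces $\Omega$ in (4) and in the bound on $p(x^\star)$. Inequality (2) becomes
$$6\langle\nu,A(x-w)\rangle\le d(x,w)+q_\nu(w).\tag{7}$$
The left side of (5) for the new data and radius $\sqrt k/2$ equals $\eta$ times its value for the old data and radius $R$. We use the normalized data in Lemmas 1–3 and Algorithm 1.

On $\mathcal Z\times\mathbb R^m$, let $\omega(x,y):=p(x)+\frac12\|y\|^2$, and let $D$ be its Bregman distance.

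### 3.2 An affine bound from one proximal step

Given $\hat z=(\hat x,\hat y)$ with $\hat x\in\operatorname{ri}\mathcal Z$, define $z^+=(x^+,y^+)$ by
$$\begin{aligned}x^+&:=\arg\min_x\{f_{\mathcal X}(x)+\langle A^T\hat y,x\rangle+d(x,\hat x)\},\\ y^+&:=\arg\min_y\{h(y)-\langle A\hat x,y\rangle+\tfrac12\|y-\hat y\|^2\}.\end{aligned}\tag{8}$$
The second line needs one projection, because $y^+=(I-\operatorname{proj}_{\mathcal K})(\hat y+A\hat x-b)$. Set
$$r:=A(x^+-\hat x),\qquad s:=y^+-\hat y,\qquad\Delta:=D(z^+,\hat z).$$
For $u=(x,y)$, define the affine functions
$$\begin{aligned}c^0(u)&:=\langle\nabla\omega(z^+)-\nabla\omega(\hat z),u-z^+\rangle,\\ c(u)&:=c^0(u)+\langle r,y-\hat y\rangle-\langle s,A(x-\hat x)\rangle.\end{aligned}\tag{9}$$

**Lemma 1.** *For all $u\in\mathcal Z\times\mathbb R^m$, we have $G(z^+;u)\le c(u)$ and $c^0(u)\le D(u,\hat z)-\Delta$.*

*Proof.* Let $\varphi(u):=f_{\mathcal X}(x)+h(y)$ and $Bu:=(A^Ty,-Ax)$. Since $B$ is skew-symmetric,
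$$G(z^+;u)=\big[\varphi(z^+)-\varphi(u)+\langle B\hat z,z^+-u\rangle\big]-\langle B(z^+-\hat z),u-\hat z\rangle.$$
The optimality conditions of (8) bound the bracket by $c^0(u)$, and the remaining term equals $c(u)-c^0(u)$. The second claim follows from the identity $c^0(u)=D(u,\hat z)-D(u,z^+)-\Delta$. □

### 3.3 The integrated potential and its center

A *model* is a pair $(F,M)$. Here $F$ is the sum of $\omega$ and a finite convex function on $\mathbb R^n\times\mathbb R^m$, and $M:\mathbb R^n\times\mathbb R^m\to\mathbb R^N$ is linear. For a finite convex function $\chi(u,\xi)$, where $\xi\in\mathbb R^N$, put
$$\begin{aligned}m_\chi(v)&:=\min_{u\in\mathcal Z\times\mathbb R^m}\Big\{F(u)+\tfrac12\|v-Mu\|^2+\chi(u,v-Mu)\Big\},\\ J(\chi)&:=(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-m_\chi(v)}\,dv.\end{aligned}\tag{10}$$
For $N=0$, the integral means evaluation at the only point of $\mathbb R^0$.

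The *potential* of the model is $J:=J(0)$. Let $u(v)$ be the minimizer defining $m_0(v)$, and let $\mathbb P$ be the probability measure with density proportional to $e^{-m_0}$. The *center* of the model is $\hat z:=\mathbb E_{\mathbb P}\,u(v)$.

The following lemma is proved in Appendix A.1.

**Lemma 2.** *The center is well defined, and $\hat x\in\operatorname{ri}\mathcal Z$. The measure $\mathbb P$ is log-concave with mean $M\hat z$, and $J\ge e^{-\min F}$. For every finite convex $\chi$,*
$$J(\chi)\le J\cdot\exp\Big(-\min_{u,\xi}\big\{\chi(u,\xi)+D(u,\hat z)+\tfrac12\|\xi\|^2\big\}\Big).\tag{11}$$

For $N=0$, (11) follows from the familiar inequality $F(u)\ge\min F+D(u,\hat z)$. The lemma shows that integration preserves it with no loss depending on $N$.

## 4 The integrated gap reduction algorithm

### 4.1 The update scheme

We store two matrices $V$ and $E$ with $m$ columns, where the rows of $V$ are orthonormal. They define
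$$M(x,y):=(6VAx,\ Ey),\qquad H:=I+E^TE.$$
After the step (8), we form
$$s^\perp:=s-V^TVs,\quad\nu:=\frac{s^\perp}{\|s^\perp\|},\quad\sigma:=\langle r,H^{-1}r\rangle^{1/2},\quad\nu':=\frac{H^{-1}r}{\sqrt2\,\sigma}.\tag{12}$$
We set $\nu:=0$ if $s^\perp=0$, and $\nu':=0$ if $r=0$. Both vectors have norm at most one.

The numbers $q_\nu(\hat x)$ and $q_{\nu'}(\hat x)$ measure how much of the coupling term in (9) is missed by $M$. If either is large, we enlarge $M$ and add the corresponding penalty to $F$.

### 4.2 The primal-dual algorithmic template

**Algorithm 1** (*Integrated gap reduction*)

**Initialization:** Normalize the data as in Section 3.1. Set $F_0:=\omega$, and let $V$ and $E$ have no rows.

**For** $t=0,\dots,k-1$, **perform:**

1. Compute the center $\hat z$ of the model $(F_t,M)$.
2. Compute $z^t:=z^+$ by (8), $c_t:=c$ by (9), and the quantities in (12).
3. Set $F_{t+1}:=F_t+(12-c_t)_+$.
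4. If $q_\nu(\hat x)>12$, append the row $\nu^T$ to $V$ and add $q_\nu$ to $F_{t+1}$.
5. Otherwise, if $q_{\nu'}(\hat x)>12$, append the row $r^T/\sigma$ to $E$ and add $q_{\nu'}$ to $F_{t+1}$.

**End for**

**Output:** Let $\mathcal U:=\{(x,y)\in\mathcal Z\times\mathbb R^m:p(x)\le k/18,\ \|y\|\le\sqrt k/2\}$. Choose $\lambda\in\Delta_k$ that minimizes $\max_{u\in\mathcal U}\sum_t\lambda_tc_t(u)$. Return $\bar z=(\bar x,\bar y):=\sum_t\lambda_tz^t$.

Only Step 2 calls the oracles. It uses one proximal step, one projection, and the five products $A\hat x$, $A^T\hat y$, $Ax^+$, $A^T\nu$ and $A^T\nu'$. The rows of $VA$ are known from earlier iterations, so $A^Ts=(VA)^TVs+\|s^\perp\|A^T\nu$ needs no further product.

### 4.3 Convergence analysis

Let $J_t$ be the potential after $t$ iterations. The next lemma takes the place of the gap reduction condition of [20]. Its proof is in Appendix A.2.

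**Lemma 3.** *Every iteration satisfies $J_{t+1}\le e^{-1/3}J_t$.*

We state the main theorem for the original data.

**Theorem 1.** *Let Assumptions A.1 and A.2 hold, and let $R>0$. Algorithm 1 uses $k$ proximal steps, $k$ projections onto $\mathcal K$, and at most $5k$ products with $A$ or $A^T$. Its output $\bar x\in\mathcal X$ satisfies*
$$f(\bar x)-f^\star+R\operatorname{dist}(A\bar x-b,\mathcal K)\le\frac{C\,\Omega R}{k^{3/2}},\qquad C:=2592.\tag{13}$$
*If (1) has a Lagrange multiplier with $2\|y^\star\|\le R$, then*
$$|f(\bar x)-f^\star|\le\frac{C\,\Omega R}{k^{3/2}},\qquad\operatorname{dist}(A\bar x-b,\mathcal K)\le\frac{2C\,\Omega}{k^{3/2}}.\tag{14}$$

*Proof.* We work with the normalized data. Since $J_0=e^{-\min\omega}\le1$, Lemmas 2 and 3 give $\min F_k\ge k/3$.

The vectors $\nu$ used in Step 4 are orthonormal. Step 5 replaces $H$ by $H_+=H+rr^T/\sigma^2$, and the Sherman–Morrison formula gives $\nu'\nu'^T=H^{-1}-H_+^{-1}$. Hence the vectors used in Step 5 satisfy $\sum\nu'\nu'^T\preceq I$. Applying (4) to each of the two families, we obtain for $u\in\mathcal U$
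$$\frac k3\le F_k(u)\le\frac k{18}+\frac k8+\frac{2k}{18}+\sum_t(12-c_t(u))_+ .$$
The first three terms on the right add up to $7k/24<k/3$. Therefore $\min_tc_t(u)<12$ for every $u\in\mathcal U$.

The set $\mathcal U$ is compact and convex. By the minimax theorem, the chosen $\lambda$ satisfies $\sum_t\lambda_tc_t\le12$ on $\mathcal U$. Lemma 1 and convexity then give $G(\bar z;u)\le12$ on $\mathcal U$.

We apply (5) with radius $\sqrt k/2$ and undo the normalization. The left side of (13) is then at most $12/\eta=C\Omega R/k^{3/2}$. Combining (13) with (6) gives (14). □

Neither the horizon nor the size of the multiplier needs to be known in advance.

**Corollary 1.** *Suppose that A.1 holds, that A.2 holds for all $k$ with the same $\Omega$, and that a multiplier $y^\star$ exists. Let $0<\varepsilon\le\Omega$. Without knowledge of $\|y^\star\|$, one can find $\bar x\in\mathcal X$ with $f(\bar x)-f^\star\le\varepsilon$ and $\operatorname{dist}(A\bar x-b,\mathcal K)\le\varepsilon$ using*
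$$O\Big(\big(\Omega(1+\|y^\star\|)/\varepsilon\big)^{2/3}\Big)$$
*oracle calls in total.*

*Proof.* Run Algorithm 1 for $R=1,2,4,\dots$ with $k=\lceil(C\Omega R/\varepsilon)^{2/3}\rceil$. Stop when the feasibility gap is at most $\varepsilon$, which takes one product and one projection to check. By (13), every run meets the objective tolerance. By (6) and (13), the test succeeds once $R\ge1+\|y^\star\|$. The costs of the runs are bounded by a geometric series. □

Applying the corollary with $\varepsilon=\Omega,\Omega/2,\Omega/4,\dots$ gives a single sequence whose objective residual and feasibility gap are $O(k^{-3/2})$ after $k$ calls.

## 5 Special instances of the framework

### 5.1 The simplex and the spectraplex

Let $\mathcal Z$ be the set of positive semidefinite $n\times n$ matrices of trace one, with $n\ge3$. Let $AX=(\operatorname{tr}A_iX)_{i\le m}$ with symmetric $A_i$, so that $A^T\nu=\sum_i\nu_iA_i$. Choose $L>0$ with
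$$L\ge\max_{\|\nu\|\le1}\|A^T\nu\|,\qquad L^2\log n\ge\Big\|\sum_iA_i^2\Big\|.\tag{15}$$
The simplex $\mathcal Z=\Delta_n$ is the diagonal case. There, (15) says only that every column of $A$ has norm at most $L$.

**Corollary 2.** *In both cases, A.2 holds for all $k$ with $p(X)=L(\log n+\operatorname{tr}X\log X)$ and $\Omega=L\log n$. Hence, under A.1,*
$$f(\bar x)-f^\star+R\operatorname{dist}(A\bar x-b,\mathcal K)\le\frac{C\,LR\log n}{k^{3/2}}.$$

*Proof.* We have $0\le p\le L\log n$. The function $d/L$ is the quantum relative entropy, which is jointly convex [4]. For symmetric $Y$, the Gibbs variational principle and the Golden–Thompson inequality [4] give
$$\operatorname{tr}XY-\frac{d(X,W)}L\le\log\operatorname{tr}e^{\log W+Y}\le\log\operatorname{tr}We^Y\le\operatorname{tr}W(e^Y-I).$$
Define $q_\nu(X):=\operatorname{tr}\big(X(A^T\nu)^2\big)/L$. Taking $Y=A^T\nu/L$ and using $e^a\le1+a+a^2$ on $[-1,1]$ proves (2). Taking $Y=-(A^T\nu/L)^2$ and using $e^{-a}\le1-a/2$ on $[0,1]$ proves (3).

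If $\sum_j\nu_j\nu_j^T\preceq I$, we can add vectors to the family until this sum equals $I$. It follows that $\sum_j(A^T\nu_j)^2\preceq\sum_iA_i^2$, and (15) gives (4). □

The $\ell_1$-ball reduces to the simplex. If $\|x^\star\|_1<\varrho$, substitute $x=\varrho(x'-x'')$ with $(x',x'')\in\Delta_{2n}$, and take entropy steps in these variables. If the columns of $A$ have norm at most $L$, this gives $\Omega=\varrho L\log(2n)$.

### 5.2 Quadratic prox-functions

Suppose that $\|x^\star-x^c\|\le\varrho$. Let $S^2>0$ bound the sum of the $k$ largest squared singular values of $A$. Take
$$\mathcal Z=\mathbb R^n,\qquad p(x)=\frac S{2\varrho}\|x-x^c\|^2,\qquad q_\nu\equiv\frac\varrho{2S}\|A^T\nu\|^2.$$
Then (2) is Young's inequality, and (3) is immediate. Condition (4) holds with $\Omega=\varrho S/2$, because $\sum_i\nu_i\nu_i^T\preceq I$ has rank at most $k$. With $S=\min\{\sqrt k\|A\|,\|A\|_F\}$, the right side of (13) equals
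$$\frac C2\,\varrho R\,\min\Big\{\frac{\|A\|}k,\ \frac{\|A\|_F}{k^{3/2}}\Big\}.$$
The first term has the order of [20, Theorem 1]. The second is the product bound of [9], now with proximal steps counted as well.

### 5.3 Decomposable problems

Let $f=\sum_if_i(x_i)$, $\mathcal X=\prod_i\mathcal X_i$ and $Ax=\sum_iA_ix_i$. Suppose that block $i$ satisfies A.2 with constant $\Omega_i$. Adding the prox-functions, and likewise the functions $q_\nu$, gives A.2 with $\Omega=\sum_i\Omega_i$. The proximal step in (8) then splits into independent subproblems, which can be solved in parallel.

## 6 Lower complexity bounds

We consider $f=0$, $b=0$, $\mathcal K=\{0\}$ and $\mathcal X\subseteq\Delta_n$, with columns of $A$ of norm at most one. Every feasible instance of this kind has the multiplier $y^\star=0$.

**Theorem 2.** *Let $k\ge1$.*

*(a) If $n\ge151k^2$, there is a fixed matrix $A$ with the following property. For every deterministic method that knows $A$ and makes $k$ entropy proximal steps, there is a polytope $\mathcal X$ satisfying A.1 for which the output has either $\bar x\notin\mathcal X$ or*
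$$\|A\bar x\|\ge\frac1{125\,k^{3/2}}.$$

*(b) Let $\mathcal X=\Delta_n$, $(k+2)^3\le n\le e^k$ and $m\ge2k+1$. For every deterministic method that makes $k$ products and returns $\bar x\in\Delta_n$, there is a feasible instance with*
$$\|A\bar x\|\ge\frac{\log n}{9(k+1)^{3/2}}.$$

Part (a) shows that even unlimited access to $A$ cannot improve the exponent for proximal steps. Part (b) is a variant of the chain construction of [11], included only to account for the logarithm in Corollary 2. The proofs are in Appendices A.3 and A.4.

## A Appendix: Proofs of the technical results

### A.1 The proof of Lemma 2: The integrated Pythagorean inequality

Write $U=(u,\xi)$, $\Phi(U):=F(u)+\frac12\|\xi\|^2$ and $TU:=Mu+\xi$. Then
$$m_\chi(v)=\min\{(\Phi+\chi)(U):TU=v\}.$$
By strong convexity, the minimizer is unique, and $m_\chi$ is a finite convex function that grows at least quadratically. Thus $0<J(\chi)<\infty$, and $\mathbb P$ is log-concave. Taking $u\in\arg\min F$ in (10) gives $J\ge e^{-\min F}$.

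Let $U(v)=(u(v),\xi(v))$ be the minimizer for $\chi=0$. Its $x$-component lies in $\operatorname{ri}\mathcal Z$.

*Step 1: Differentiating the potential.* Let $\kappa$ be an affine function of $U$. For fixed $v$, the function $\alpha\mapsto e^{-m_{\alpha\kappa}(v)}$ is convex. By strong convexity of $\Phi$ it is differentiable, with derivative $-\kappa(U(v))e^{-m_0(v)}$ at zero. For $|\alpha|\le1$, its difference quotients at zero lie between those for $\alpha=-1$ and $\alpha=1$, which are integrable in $v$. By dominated convergence, $\kappa(U(v))$ is integrable under $\mathbb P$, and
$$\frac d{d\alpha}\Big|_{\alpha=0}\log J(\alpha\kappa)=-\kappa(\hat U),\qquad\hat U:=\mathbb E_{\mathbb P}\,U(v).\tag{16}$$
In particular, the center exists. We have $\hat x\in\operatorname{ri}\mathcal Z$, because $\hat x$ is the mean of a distribution on that convex set.

For $\kappa(U)=\langle a,\xi\rangle$, completing the square gives $m_{\alpha\kappa}(v)=m_0(v+\alpha a)-\alpha^2\|a\|^2/2$. The derivative in (16) is therefore zero for every $a$. Hence $\hat U=(\hat z,0)$, and $\mathbb E_{\mathbb P}\,v=T\hat U=M\hat z$.

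*Step 2: An affine minorant.* Let $\tilde D$ be the Bregman distance of $\omega(u)+\frac12\|\xi\|^2$. It is jointly convex by A.2. Hence
$$\mu(W):=\min_U\{\chi(U)+\tilde D(U,W)\}$$
is finite and convex on the relatively open set $\operatorname{ri}\mathcal Z\times\mathbb R^m\times\mathbb R^N$. Choose an affine function $\kappa\le\mu$ with $\kappa(\hat U)=\mu(\hat U)$.

*Step 3: Interpolation.* Fix $\alpha\in(0,1)$ and $v,v'\in\mathbb R^N$. Let $U$ attain $m_\chi(v)$, let $U':=U(v')$, and put $W:=\alpha U+(1-\alpha)U'$. The $x$-component of $W$ lies in $\operatorname{ri}\mathcal Z$. Since $F-\omega$ is convex,
$$\Phi(W)\le\alpha\Phi(U)+(1-\alpha)\Phi(U')-\alpha\tilde D(U,W)-(1-\alpha)\tilde D(U',W).$$
We drop the last term and use $\tilde D(U,W)\ge\kappa(W)-\chi(U)$. As $TW=\alpha v+(1-\alpha)v'$, this gives
$$m_{\alpha\kappa}(\alpha v+(1-\alpha)v')\le\Phi(W)+\alpha\kappa(W)\le\alpha m_\chi(v)+(1-\alpha)m_0(v').$$
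The Prékopa–Leindler inequality yields $J(\alpha\kappa)\ge J(\chi)^\alpha J^{1-\alpha}$, that is,
$$\log J(\chi)-\log J\le\frac{\log J(\alpha\kappa)-\log J}\alpha.$$
By (16), the right side tends to $-\mu(\hat U)$ as $\alpha\downarrow0$. This is (11). □

### A.2 The proof of Lemma 3: Reducing the potential

All quantities refer to the model at the start of the iteration. Write $v=(v_1,v_2)$ and $\xi=v-Mu=(\xi_1,\xi_2)$ according to the two blocks of $M$. Put $\hat v:=M\hat z$ and
$$\ell_2(u,\xi):=\langle H^{-1}r,y-\hat y\rangle-\langle EH^{-1}r,\xi_2\rangle.$$
We have $r=H^{-1}r+E^TEH^{-1}r$ and $\|H^{-1}r\|^2+\|EH^{-1}r\|^2=\sigma^2$. Therefore
$$\langle r,y-\hat y\rangle=\langle EH^{-1}r,v_2-\hat v_2\rangle+\ell_2,\qquad\ell_2^2\le\sigma^2\big(\|y-\hat y\|^2+\|\xi_2\|^2\big).\tag{17}$$
In Cases 1 and 2 we discard the term added in Step 3. It is nonnegative, so discarding it can only increase $J_{t+1}$.

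*Case 1: The test in Step 4 succeeds.* Let $Q:=q_\nu(\hat x)>12$ and $\ell:=6\langle\nu,A(x-\hat x)\rangle$. After translating the new integration variable $\tau$, we have
$$J_{t+1}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}J\big(q_\nu+\tfrac12(\tau-\ell)^2\big)\,d\tau.$$
Inequality (7) for the vectors $\pm\nu/\sqrt Q$ gives $d(x,\hat x)\ge|\ell|/\sqrt Q-1$. Inequality (3) gives $q_\nu(x)+d(x,\hat x)\ge Q/2$. We average these two bounds and use $q_\nu\ge0$. With $\beta:=1/(2\sqrt Q)$, we get
$$\begin{aligned}q_\nu(x)+d(x,\hat x)+\tfrac12(\tau-\ell)^2&\ge\frac Q4-\frac12+\beta|\ell|+\tfrac12(\tau-\ell)^2\\&\ge\frac Q4-\frac12+\beta|\tau|-\frac{\beta^2}2.\end{aligned}$$
Applying (11) for each $\tau$ and integrating gives
$$\frac{J_{t+1}}{J_t}\le\frac{4\sqrt Q}{\sqrt{2\pi}}\exp\Big(\frac12+\frac1{8Q}-\frac Q4\Big).$$
The right side decreases for $Q\ge12$ and is less than $0.46$ at $Q=12$.

*Case 2: The test in Step 5 succeeds.* The new component of $M$ is $\langle r,y\rangle/\sigma$. By (17), it differs from $\ell_2/\sigma$ by a function of $v$ alone. We translate $\tau$ for each fixed $v$ and apply Fubini's theorem to get
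$$J_{t+1}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}J\big(q_{\nu'}+\tfrac12(\tau-\ell_2/\sigma)^2\big)\,d\tau.$$
By (3), $q_{\nu'}(x)+d(x,\hat x)\ge6$. By (17),
$$\tfrac12(\tau-\ell_2/\sigma)^2+\tfrac12\|y-\hat y\|^2+\tfrac12\|\xi\|^2\ge\tau^2/4.$$
Hence (11) gives $J_{t+1}/J_t\le\sqrt2\,e^{-6}$.

*Case 3: Both tests fail.* Now $q_\nu(\hat x)\le12$ and $q_{\nu'}(\hat x)\le12$, and $M$ is unchanged. Define
$$\ell_1(u,\xi):=\tfrac16\langle Vs,\xi_1\rangle-\|s^\perp\|\langle\nu,A(x-\hat x)\rangle,\qquad g:=\big(-\tfrac16Vs,\ EH^{-1}r\big).$$
For $\xi=v-Mu$, equations (9) and (17) give
$$c(u)=c^0(u)+\ell_1+\ell_2+\langle g,v-\hat v\rangle.\tag{18}$$

Set $a:=6/(12+\Delta)\le1/2$. We bound the first three terms of (18). First, Lemma 1 gives
$$a(12-c^0(u))\ge6-\tfrac12D(u,\hat z).\tag{19}$$

Next, (7) with $\nu'$ and $x^+$ gives $6\sigma/\sqrt2\le\Delta+12$, so $a\sigma\le\sqrt2$. By (17) and Young's inequality,
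$$a\ell_2\le2+\tfrac14\|y-\hat y\|^2+\tfrac14\|\xi_2\|^2.\tag{20}$$

Finally, $\|s\|^2\le2\Delta$ implies $a^2\|s\|^2\le72\Delta/(12+\Delta)^2\le3/2$. Thus $\alpha:=a\|s^\perp\|/3\le1$. Applying (7) to $-\alpha\nu$ and dividing by two gives
$$-a\|s^\perp\|\langle\nu,A(x-\hat x)\rangle\le\tfrac12d(x,\hat x)+6\alpha^2.$$
Young's inequality gives $\frac a6\langle Vs,\xi_1\rangle\le\frac12\|\xi_1\|^2+a^2\|Vs\|^2/72$. Since $6\alpha^2+a^2\|Vs\|^2/72\le\frac23a^2\|s\|^2\le1$, we obtain
$$a\ell_1\le1+\tfrac12d(x,\hat x)+\tfrac12\|\xi_1\|^2.\tag{21}$$

Inequalities (19)–(21) hold for all $u\in\mathcal Z\times\mathbb R^m$ and all $\xi$. They show that the affine function $\chi:=a(12-c^0-\ell_1-\ell_2)$ satisfies
$$\chi(u,\xi)+D(u,\hat z)+\tfrac12\|\xi\|^2\ge3.$$
By (11), $J(\chi)\le e^{-3}J_t$.

We now split the integral defining $J_{t+1}$ along $\mathcal H:=\{v:\langle g,v-\hat v\rangle\le0\}$. For $v\in\mathcal H$, (18) gives
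$$(12-c(u))_+\ge a(12-c(u))\ge\chi(u,v-Mu).$$
So $\mathcal H$ contributes at most $J(\chi)$. The complement contributes at most $\mathbb P(\mathcal H^c)J_t$, because $F_{t+1}\ge F_t$. Since $\hat v$ is the mean of $\mathbb P$, Grünbaum's inequality gives $\mathbb P(\mathcal H^c)\le1-1/e$. If $g=0$, the complement is empty. Hence
$$J_{t+1}/J_t\le1-e^{-1}+e^{-3}<0.69.$$

In all three cases the ratio is less than $0.71<e^{-1/3}$. □

### A.3 The proof of Theorem 2(a): Proximal steps

Put $m:=3k$. Write $x=(x^+,x^-,x')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-2m}$, and let $r=Ax:=x^+-x^-$. A query asks for the minimizer over $\mathcal X$ of
$$\psi(x):=\sum_jx_j\log x_j-\langle\zeta,x\rangle$$
for some $\zeta=(\zeta^+,\zeta^-,\zeta')$. Set
$$\delta:=\frac1{12m},\qquad\gamma:=\frac\delta{2(k+1)},\qquad\delta_t:=\delta-t\gamma.$$
The assumption on $n$ gives $1/(n-7k)\le\gamma$.

We construct $\mathcal X$ by adding constraints to
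$$\{x\in\Delta_n:x_i^++x_i^-=1/(2m)\text{ for all }i\}.$$
On this set, $(r,x')$ determines $x$, and $\sum_jx'_j=1/2$. The Hessian of $\psi$ with respect to $r$ is diagonal, with entries $2m/(1-4m^2r_i^2)$. These are at most $8m/3$ when $\|r\|\le3\delta$.

We maintain an orthonormal set $\mathcal V\subset\mathbb R^m$, initially empty, and write $\ell(r):=\sum_{\nu\in\mathcal V}\langle\nu,r\rangle$. There are two kinds of added constraints.

- Whenever a vector $\nu$ joins $\mathcal V$, we impose $\langle\nu,r\rangle\ge0$.
- At most $k+1$ times, we impose $x'_j+\ell(r)\ge\delta_t$. Here $j$ is a previously unused index, and $\ell$ is frozen at its current value.

Since $(k+1)\delta<1/2$, the polytope always contains a strictly positive point with $r=0$. Thus A.1 holds, and every minimizer of $\psi$ is strictly positive. To *absorb* a vector means to add to $\mathcal V$ its normalized component orthogonal to $\mathcal V$, if that component is nonzero.

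Before query $t\in\{0,\dots,k-1\}$ we maintain this invariant: every earlier answer lies in the current polytope and satisfies $r\in\operatorname{span}\mathcal V$ and $\ell(r)\ge\delta_t$. Such points satisfy all later constraints, so they remain the correct answers for the final polytope.

Given query $t$, let $x^\circ$ minimize $\psi$ over the current polytope, and absorb $r^\circ:=Ax^\circ$. If $\ell(r^\circ)\ge\delta_t$, answer $x^\circ$.

Otherwise $\|r^\circ\|\le\ell(r^\circ)<\delta$. Add a new unit vector $\nu\perp\mathcal V$ to $\mathcal V$. Such a vector exists because each query adds at most three vectors. Choose the unused index $j$ with the smallest $\zeta'_j$, and impose $x'_j+\ell(r)\ge\delta_t$. Answer with the new minimizer $\tilde x$, and absorb $A\tilde x$. To restore the invariant, it suffices to show that $\tilde x'_j\le\gamma$.

Before $\nu$ was added, both $\nu$ and $-\nu$ were feasible directions for $r$ at $x^\circ$. So the derivative of $\psi$ along $\nu$ vanishes there. The point obtained from $x^\circ$ by replacing $r^\circ$ with $r^\circ+2\delta\nu$ satisfies all constraints defining $\tilde x$, and it satisfies the new one with slack at least $\delta$. Its $\psi$-value is at most
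$$\psi(x^\circ)+\tfrac12\cdot\tfrac{8m}3\cdot4\delta^2\le\psi(\tilde x)+\tfrac49\delta.$$
The multiplier $\lambda$ of the new constraint is therefore at most $4/9$.

For every other unused index $i$, the optimality conditions give
$$\log\tilde x'_j-\zeta'_j-\lambda=\log\tilde x'_i-\zeta'_i,$$
so $\tilde x'_j\le2\tilde x'_i$. There are at least $n-7k$ such indices, and their total mass is at most $1/2$. Hence $\tilde x'_j\le1/(n-7k)\le\gamma$.

Finally, suppose that the output $\bar x$ lies in the current polytope, since otherwise there is nothing to prove. Choose an unused $j$ with $\bar x'_j\le\gamma$, and impose $x'_j+\ell(r)\ge\delta_k$. If $\bar x$ satisfies this constraint, then $\ell(A\bar x)\ge\delta_k-\gamma=\delta/2$. Therefore
$$\|A\bar x\|\ge\frac\delta{2\sqrt{3k}}\ge\frac1{125\,k^{3/2}}.\qquad\square$$

### A.4 The proof of Theorem 2(b): Matrix-vector products

We allow query $t\in\{1,\dots,k\}$ to request both $Ax^t$ and $A^Ty^t$. Put $x^0:=\mathbf 1$ and $x^{k+1}:=\bar x$. Define $\vartheta\in(0,1)$ by $(1-\vartheta)^{k+1}n=(k+2)^2$. The assumptions on $n$ give $\vartheta\ge\log n/(6(k+1))$.

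Set $s_0:=\mathbf 1$ and $a_0:=0$. For $t=1,\dots,k+1$, let $s_t$ be a vertex of
$$\{s:0\le s\le s_{t-1},\ \langle s,x^i\rangle=(1-\vartheta)\langle s_{t-1},x^i\rangle\text{ for }0\le i\le t\}.$$
This polytope is nonempty because it contains $(1-\vartheta)s_{t-1}$. Put $a_t:=s_{t-1}-s_t$ and $g_t:=a_t-(1-\vartheta)a_{t-1}$. Choose a unit vector $\nu_t$ orthogonal to $\nu_1,\dots,\nu_{t-1}$ and to all $y^i$ with $i\le\min\{t,k\}$. Define
$$A:=\frac1{\sqrt2}\sum_{t=1}^{k+1}\nu_tg_t^T.$$

For $1\le i<t$ we have $\langle a_t,x^i\rangle=(1-\vartheta)\langle a_{t-1},x^i\rangle$, so $\langle g_t,x^i\rangle=0$. Also $\langle\nu_t,y^i\rangle=0$. The answers to query $i$ thus involve only the terms with $t\le i$, and the construction is consistent. Since $a_t\ge0$ and $\sum_ta_t\le\mathbf 1$, each column of $A$ has norm at most one.

At a vertex, at most $t+1$ coordinates of $s_t$ lie strictly between their bounds. So $s_{k+1}$ has fewer than $(k+2)^2$ fractional coordinates. Its coordinates sum to $(k+2)^2$, so one of them equals $1$. The corresponding column of $A$ is zero, and the instance is feasible.

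Finally, $\sum_tg_t=\vartheta(\mathbf 1-s_k)+a_{k+1}$ and $\langle a_{k+1},\bar x\rangle=\vartheta\langle s_k,\bar x\rangle$. Hence $\sum_t\langle g_t,\bar x\rangle=\vartheta$, and the Cauchy–Schwarz inequality gives
$$\|A\bar x\|\ge\frac\vartheta{\sqrt{2(k+1)}}\ge\frac{\log n}{9(k+1)^{3/2}}.\qquad\square$$

## References

1. A. Alotaibi, P. L. Combettes and N. Shahzad. Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. *SIAM J. Optim.*, 24, 2014.
2. S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10, 2000.
3. B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
4. E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.*, 529, 2010.
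5. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66, 2007.
6. A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159, 2016.
7. J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 111, 2008.
8. H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 79, 1975.
9. I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
10. I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
11. G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
12. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6, 1965.
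13. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.
15. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15, 2004.
16. A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35, 2010.
17. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.
18. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
19. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.
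20. Q. Tran-Dinh and V. Cevher. An optimal first-order primal-dual gap reduction framework for constrained convex optimization. Manuscript.
21. Q. Tran-Dinh, O. Fercoq and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.*, 28, 2018.
22. W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
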